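# A One-Step Proof of an LQ Performance Guarantee for Distributed Event-Triggered Consensus of Discrete-Time Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the LQ performance theorem of Nishida and Okano for distributed event-triggered consensus. The theorem concerns identical discrete-time linear agents that communicate without delay over a connected undirected graph and all transmit at the initial time. Under explicit conditions on the gains and triggering parameters, it bounds the LQ cost by a prescribed multiple of the cost under all-time communication. The original derivation passes through infinite-horizon bounds on the prediction error and on the state. We show that neither bound is needed. If a suitable multiple of the squared prediction error is added to the scaled baseline cost-to-go, the error cancels within one time step, and the theorem follows from one telescoping sum with the same hypotheses and the same constant. The argument also yields geometric convergence to consensus and a parameter design by one semidefinite program. A two-agent example shows that this design can certify a strictly larger triggering threshold.

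## I. Introduction

Event-triggered communication lets networked agents reach consensus while transmitting only occasionally [1]. Its effect on quadratic performance has been analyzed for special classes of systems, such as integrators and complete graphs [2], [3]. For general linear agents on a connected undirected graph, Nishida and Okano [4] introduced a local triggering rule and an explicit constant $\hat\rho$. Their main theorem states that, for admissible parameters with $\hat\rho\le\rho$, the LQ cost is at most $\rho$ times the cost under all-time communication.

The theorem is reached in [4] in three stages. The total error energy is bounded by the total state energy [4, Lemma 2], the total state energy is bounded by the baseline cost [4, Lemma 3], and the two bounds are combined to estimate the actual cost. We know of no other derivation. The version of [4] available to us omits the detailed proofs, so our comparison is with this chain of statements.

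In this paper, we replace the chain with one inequality between consecutive time steps. We exhibit a number $\mu\ge0$ for which

$$\rho\times(\text{baseline cost-to-go})+\mu\times(\text{weighted squared prediction error})$$

decreases at each step by at least the cost incurred at that step. This quantity is nonnegative and starts at $\rho$ times the baseline cost, which proves the theorem. Neither total energy is estimated, and no result of [4] is invoked.

The ingredients are classical. Bounding a cost by the decrease of a storage function is the method of dissipativity [5] and of relaxed dynamic programming [6], and it was applied to self-triggered LQ control in [7]. Weighted sums of storage functions are standard for interconnected systems [8]. Lyapunov functions augmented by a network-induced error or by a triggering variable appear in [9] and [10], respectively. The constants of [4] already reflect the three uses of Young's inequality below, and we do not claim those estimates as new. Our contribution is the storage function that turns them directly into the exact condition $\hat\rho\le\rho$.

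Sections II and III describe the problem and the baseline. Section IV contains the proof. Sections V and VI, which the proof does not need, apply its key inequality to parameter design, and Section VII gives closing remarks.

*Notation:* The symbol $\otimes$ stands for the Kronecker product, and $\|y\|_M^2:=y^\top My$ for $M\succeq0$. By Young's inequality with parameter $s>0$ we mean either of

$$\|y+z\|_M^2\le(1+s)\|y\|_M^2+(1+s^{-1})\|z\|_M^2,\qquad 2|y^\top z|\le s\|y\|_M^2+s^{-1}\|z\|_{M^{-1}}^2,$$

where $M\succ0$ in the second form.

## II. Problem Formulation

We adopt the setting of [4]. There are $N\ge2$ agents

$$x_i[k+1]=Ax_i[k]+Bu_i[k],\qquad x_i[k]\in\mathbb R^n,\quad u_i[k]\in\mathbb R^m, \tag{1}$$

with $(A,B)$ stabilizable. They communicate without delay over a connected undirected graph with weights $a_{ij}$, neighbor sets $\mathcal N_i$, and Laplacian $L$. A vector without an agent index is the stack of the agents' vectors. For $Q,R\succ0$, the cost is

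$$J(x[0])=\sum_{k=0}^\infty\left(\|x[k]\|_{L\otimes Q}^2+\|u[k]\|_{I_N\otimes R}^2\right). \tag{2}$$

Let $J_{\rm all}$ be its value under the baseline controller

$$u[k]=-(cL\otimes F)x[k], \tag{3}$$

whose gains $c$ and $F$ are specified in Section III.

In the event-triggered scheme, agent $i$ transmits at times $0=t_0^i<t_1^i<\cdots$. The agent and its neighbors set $\hat x_i[k]=x_i[k]$ at these times. At all other times they set $\hat x_i[k]=\bar x_i[k]$, where

$$\bar x_i[k+1]=A\hat x_i[k]+Bu_i[t_\ell^i],\qquad t_\ell^i\le k<t_{\ell+1}^i. \tag{4}$$

Let $J_{\rm etc}$ be the value of (2) under

$$u[k]=-(cL\otimes F)\hat x[k]. \tag{5}$$

Given $\rho>1$, the goal is to guarantee

$$J_{\rm etc}(x[0])\le\rho J_{\rm all}(x[0])\qquad\text{for all }x[0]\in\mathbb R^{Nn}, \tag{6}$$

together with consensus, that is, $x_i[k]-x_j[k]\to0$ for all $i,j$.

Put $e:=\hat x-x$, $S_u:=c^2L^2\otimes F^\top RF$, and $S:=L\otimes Q+S_u$. Under (5), the next state and the stage cost are the following functions of $(x,e)$:

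$$x^+:=(I_N\otimes A)x-(cL\otimes BF)(x+e),\qquad g_{\rm etc}(x,e):=\|x\|_{L\otimes Q}^2+\|x+e\|_{S_u}^2. \tag{7}$$

The baseline is the case $e=0$, with stage cost $g_{\rm all}(x):=\|x\|_S^2$.

## III. Stability and LQ Cost under All-Time Communication

This section records standard facts about the baseline, which are needed to define the constants of the theorem.

Take $Q_\ell\succeq0$ with $(A,Q_\ell^{1/2})$ observable, and let $P\succ0$ solve the Riccati equation

$$P=Q_\ell+A^\top PA-F^\top HF,\qquad H:=R+B^\top PB,\qquad F:=H^{-1}B^\top PA. \tag{8}$$

Write $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ for the eigenvalues of $L$, and let $\theta:=(\lambda_{\min}(R)/\lambda_{\max}(H))^{1/2}$. As in [4], we assume throughout that

$$\frac1{(1+\theta)\lambda_2}<c<\frac1{(1-\theta)\lambda_N}, \tag{9}$$

with no upper bound if $\theta=1$. Set $K_i:=c\lambda_iBF$ and $A_i:=A-K_i$. The next fact is due to [11], and we include a proof for completeness.

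**Lemma 1.** *Under (8) and (9), the matrices $A_2,\dots,A_N$ are Schur stable.*

*Proof.* For $s=c\lambda_i$, condition (9) gives $|1-s|<\theta s$. Since $\theta^2H\preceq R$, we have $D:=s^2R-(1-s)^2H\succ0$. Expanding with (8) gives $P-A_i^\top PA_i=Q_\ell+F^\top DF$. If $A_iv=zv$ with $|z|\ge1$, this identity forces $Q_\ell^{1/2}v=0$ and $Fv=0$. Then $Av=zv$, and observability gives $v=0$. ∎

Choose an orthogonal $U$ with $U^\top LU=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. For a stacked vector $y$, let $\tilde y_i$ be the $i$th block of $(U^\top\otimes I)y$. Then

$$\tilde x_i^+=A_i\tilde x_i-K_i\tilde e_i,\qquad g_{\rm all}(x)=\sum_{i=2}^N\|\tilde x_i\|_{W_i}^2,$$

where $W_i:=\lambda_iQ+c^2\lambda_i^2F^\top RF\succ0$ for $i\ge2$. By Lemma 1, the matrix $P_i:=\sum_{k\ge0}(A_i^\top)^kW_iA_i^k\succ0$ is the unique solution of

$$P_i=A_i^\top P_iA_i+W_i,\qquad i=2,\dots,N. \tag{10}$$

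Along the baseline, $\tilde x_i[k]=A_i^k\tilde x_i[0]$, and hence

$$J_{\rm all}(x)=\sum_{i=2}^N\|\tilde x_i\|_{P_i}^2. \tag{11}$$

## IV. LQ Performance and Consensus under Event-Triggered Communication

We first recall the triggering rule and the constants of [4]. Given $\Omega_i\succ0$ and $\sigma>0$, the transmission times are

$$t_{\ell+1}^i=\min\left\{k>t_\ell^i:\ \|\bar x_i[k]-x_i[k]\|_{\Omega_i}^2>\sigma\hat\phi_i[k-1]\right\}, \tag{12}$$

where $\min\emptyset=\infty$ and, with $u_i$ given by (5),

$$\hat\phi_i[k]:=\frac12\sum_{j\in\mathcal N_i}a_{ij}\|\hat x_i[k]-\hat x_j[k]\|_Q^2+\|u_i[k]\|_R^2.$$

A transmission resets $e_i$ to zero, so $\|e_i[k+1]\|_{\Omega_i}^2\le\sigma\hat\phi_i[k]$ whether or not agent $i$ transmits at time $k+1$. Moreover, $\sum_i\hat\phi_i[k]=g_{\rm all}(\hat x[k])$. With $\hat\Omega:=\operatorname{diag}(\Omega_1,\dots,\Omega_N)$, we therefore have

$$e[0]=0,\qquad \|e[k+1]\|_{\hat\Omega}^2\le\sigma g_{\rm all}(x[k]+e[k])\quad(k\ge0). \tag{13}$$

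Nothing else about the predictor or the triggering rule will be used.

For $\varepsilon\in(0,1)$, let

$$\Gamma_i:=K_i^\top P_iK_i+\varepsilon^{-1}K_i^\top P_iA_iW_i^{-1}A_i^\top P_iK_i,$$

$$\Gamma_U:=(U\otimes I_n)\operatorname{diag}(0,\Gamma_2,\dots,\Gamma_N)(U^\top\otimes I_n).$$

For $M\in\{S,S_u,\Gamma_U\}$, let $\alpha_M:=\lambda_{\max}(\hat\Omega^{-1/2}M\hat\Omega^{-1/2})$, so that $M\preceq\alpha_M\hat\Omega$. For $\eta,\delta>0$, let

$$\beta:=\frac{\sigma(1+\eta)}{1-\sigma(1+\eta^{-1})\alpha_S},\qquad
\gamma:=\frac1{1-\varepsilon-\alpha_{\Gamma_U}\beta},\qquad
\hat\rho:=\left(1+\delta+(1+\delta^{-1})\alpha_{S_u}\beta\right)\gamma. \tag{14}$$

We call the parameters *admissible* if both denominators in (14) are positive. These are exactly the requirements of [4], where positivity of the first denominator is written as $\sigma\alpha_S<1$ and $\eta>\sigma\alpha_S/(1-\sigma\alpha_S)$.

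**Theorem 1** ([4, Theorem 1]). *Consider (1) under (5) and (12), with gains satisfying (8) and (9). Let $\rho>1$. If the parameters are admissible and $\hat\rho\le\rho$, then $J_{\rm etc}(x[0])\le\rho J_{\rm all}(x[0])$ for every $x[0]\in\mathbb R^{Nn}$.*

*Proof.* Let $b>0$ be the denominator of $\beta$. For arbitrary $x,e\in\mathbb R^{Nn}$, write $g:=g_{\rm all}(x)$ and $w:=\|e\|_{\hat\Omega}^2$. By (10) and (11),

$$J_{\rm all}(x^+)-J_{\rm all}(x)=-g+\sum_{i=2}^N\left(\|K_i\tilde e_i\|_{P_i}^2-2\tilde x_i^\top A_i^\top P_iK_i\tilde e_i\right).$$

Apply Young's inequality to these cross terms with parameter $\varepsilon$ and $M=W_i$, to $\|x+e\|_{S_u}^2$ with parameter $\delta$, and to $\|x+e\|_S^2$ with parameter $\eta$. This gives, respectively,

$$J_{\rm all}(x^+)-J_{\rm all}(x)\le-(1-\varepsilon)g+\alpha_{\Gamma_U}w, \tag{15}$$

$$g_{\rm etc}(x,e)\le(1+\delta)g+(1+\delta^{-1})\alpha_{S_u}w, \tag{16}$$

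$$\sigma g_{\rm all}(x+e)-w\le b\beta g-bw. \tag{17}$$

Add (15), (16), and (17) with the weights $\rho$, $1$, and

$$\mu:=\frac{\rho\alpha_{\Gamma_U}+(1+\delta^{-1})\alpha_{S_u}}{b}\ge0.$$

On the right, $w$ cancels. The coefficient of $g$ is

$$1+\delta+(1+\delta^{-1})\alpha_{S_u}\beta-\rho(1-\varepsilon-\alpha_{\Gamma_U}\beta)=\frac{\hat\rho-\rho}{\gamma}\le0.$$

Thus, for all $x$ and $e$,

$$g_{\rm etc}(x,e)+\rho J_{\rm all}(x^+)+\mu\sigma g_{\rm all}(x+e)\le\rho J_{\rm all}(x)+\mu\|e\|_{\hat\Omega}^2. \tag{18}$$

By (13) and (18), the nonnegative sequence $V[k]:=\rho J_{\rm all}(x[k])+\mu\|e[k]\|_{\hat\Omega}^2$ satisfies

$$g_{\rm etc}(x[k],e[k])\le V[k]-V[k+1]. \tag{19}$$

Every partial sum of $J_{\rm etc}(x[0])$ is therefore at most $V[0]=\rho J_{\rm all}(x[0])$. ∎

**Remark 1.** The saving comes from combining the estimates before summing over time. To obtain the two lemmas of [4] from the same estimates, one sums (17) and solves for the error energy, and then sums (15), substitutes, and solves for the state energy. Each time, the unknown sum occurs on both sides and is not yet known to be finite, so a truncation and a limit are required. A third summation, of (16), then gives the theorem. In the proof above, the choice of $\mu$ replaces these steps, and the hypothesis $\hat\rho\le\rho$ is the sign condition on a single coefficient.

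The consensus theorem [4, Theorem 2] follows at once, and (19) adds a rate to it.

**Theorem 2.** *Under the hypotheses of Theorem 1, the agents reach consensus. Moreover, there is $q\in(0,1)$, independent of $x[0]$, such that $J_{\rm all}(x[k])\le q^kJ_{\rm all}(x[0])$ for all $k\ge0$.*

*Proof.* Since $J_{\rm etc}$ is finite,

$$\|x[k]\|_{L\otimes Q}^2=\frac12\sum_{i,j}a_{ij}\|x_i[k]-x_j[k]\|_Q^2\to0.$$

The graph is connected and $Q\succ0$, so consensus follows.

For the rate, note that $J_{\rm all}(x^+)=\sum_{i\ge2}\|A\tilde x_i+B\tilde u_i\|_{P_i}^2$ and $g_{\rm all}(x)$ are quadratic forms in $(\tilde x_i,\tilde u_i)_{i\ge2}$. The stage cost dominates the positive definite form $\sum_{i\ge2}(\lambda_i\|\tilde x_i\|_Q^2+\|\tilde u_i\|_R^2)$ in the same variables. Hence there is a constant $C>0$ with

$$\rho J_{\rm all}(x^+)+\mu b\beta g_{\rm all}(x)\le Cg_{\rm etc}(x,e)$$

for all $x$ and $e$. Using (13), (17), (19), and $0<b\le1$, we obtain

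$$V[k+1]\le Cg_{\rm etc}(x[k],e[k])+(1-b)\mu\|e[k]\|_{\hat\Omega}^2\le C(V[k]-V[k+1])+(1-b)V[k].$$

So $V[k+1]\le qV[k]$ with $q:=1-b/(1+C)$. The claim follows from $\rho J_{\rm all}(x[k])\le V[k]$ and $V[0]=\rho J_{\rm all}(x[0])$. ∎

## V. Parameter Design

The offline design in [4] seeks a large $\sigma$ under the normalization $\sum_i\operatorname{tr}(\Omega_i)=1$. It solves a semidefinite program and performs a bisection for each $\varepsilon$ on a grid.

In our proof, the parameters $\varepsilon$, $\delta$, and $\eta$ serve only to verify (18), so we may impose (18) directly. This is the familiar S-procedure treatment of quadratic triggering conditions; see, for example, [12]. For fixed $\rho>1$, consider the following problem in $\tau>0$ and $\hat X=\operatorname{diag}(X_1,\dots,X_N)\succ0$:

$$\begin{aligned}
\text{minimize}\quad&\operatorname{tr}(\hat X)\\
\text{subject to}\quad&\tau\left(g_{\rm etc}(x,e)+\rho J_{\rm all}(x^+)-\rho J_{\rm all}(x)\right)+g_{\rm all}(x+e)\le\|e\|_{\hat X}^2\quad\text{for all }x,e.
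\end{aligned} \tag{20}$$

The constraint compares quadratic forms in $(x,e)$ whose matrices are affine in $(\tau,\hat X)$. Thus (20) is a semidefinite program.

**Corollary 1.** *Assume (8) and (9). For any feasible point of (20), the rule (12) with $\sigma=1/\operatorname{tr}(\hat X)$ and $\Omega_i=\sigma X_i$ achieves (6) and consensus. If $F\ne0$, every normalized choice of $\sigma$ and $\{\Omega_i\}$ covered by Theorem 1 arises in this way.*

*Proof.* Dividing the constraint by $\tau$ gives (18) with $\mu=1/(\tau\sigma)$. This implies (19), hence (6), and finiteness of the cost gives consensus as in Theorem 2.

Conversely, if $F\ne0$, then $\alpha_{S_u}>0$, so the proof of Theorem 1 gives (18) with $\mu>0$. Then $\tau=1/(\mu\sigma)$ and $X_i=\Omega_i/\sigma$ are feasible, and $\operatorname{tr}(\hat X)=1/\sigma$. ∎

## VI. Numerical Example

The following example can be checked by hand. Take two scalar agents with

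$$A=B=Q=Q_\ell=1,\qquad R=2,\qquad a_{12}=\tfrac12,\qquad c=1.$$

Then $\lambda_2=1$, $P=2$, $F=1/2$, and $\theta=1/\sqrt2$, so (9) holds. Also $A_2=K_2=1/2$, $W_2=3/2$, and $P_2=2$.

### A. Design Results

With $\xi=\tilde x_2$ and $\nu=\tilde e_2$, we have

$$g_{\rm etc}(x,e)=\tfrac32\xi^2+\xi\nu+\tfrac12\nu^2,\qquad
J_{\rm all}(x^+)-J_{\rm all}(x)=-\tfrac32\xi^2-\xi\nu+\tfrac12\nu^2, \tag{21}$$

and $g_{\rm all}(x+e)=\frac32(\xi+\nu)^2$. For $\tau=3/(\rho-1)$, the left side of the constraint in (20) equals $-3\xi^2+3\rho\nu^2/(\rho-1)$. Since $\nu^2\le e_1^2+e_2^2$, the choice $X_1=X_2=3\rho/(\rho-1)$ is feasible. Corollary 1 therefore certifies

$$\Omega_1=\Omega_2=\frac12,\qquad\sigma=\frac{\rho-1}{6\rho}.$$

For comparison, take any admissible parameters with $\Omega_1+\Omega_2=1$, and put $h:=(\Omega_1^{-1}+\Omega_2^{-1})/2\ge2$. Then

$$\alpha_{S_u}=\frac h2\ge1,\qquad\alpha_{\Gamma_U}=h\left(\frac12+\frac1{6\varepsilon}\right)\ge\frac1{3\varepsilon},\qquad\beta\ge\sigma.$$

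Using $1/(1-s)\ge1+s$ for $0\le s<1$, we find

$$\hat\rho\ge\left(1+\delta+\frac\sigma\delta\right)\left(1+\varepsilon+\frac\sigma{3\varepsilon}\right)\ge(1+2\sqrt\sigma)\left(1+2\sqrt{\sigma/3}\right)>1+3\sqrt\sigma.$$

Hence the condition $\hat\rho\le\rho$ forces $\sigma<(\rho-1)^2/9$.

### B. Discussion

At $\rho=1.2$, Corollary 1 certifies $\sigma=1/36$, whereas $\hat\rho\le\rho$ requires $\sigma<1/225$. The ratio of the two thresholds is unbounded as $\rho\downarrow1$. The reason is that the cross terms in (21) have opposite signs. Problem (20) retains their near cancellation, while (15) and (16) bound them separately. This comparison concerns certified thresholds in one example, and we make no claim about the resulting numbers of transmissions.

## VII. Conclusion

We proved the LQ performance theorem of [4], with its original hypotheses and constant, from one dissipation inequality and without intermediate bounds on the error and state energies. Under the same hypotheses, convergence to consensus is geometric. Imposing the inequality directly gives a semidefinite program which, for a nonzero feedback gain, includes every normalized design that the theorem certifies.
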